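# Reversible Graph Database Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a graph database can be migrated to a new schema in a way that can be undone. We use the schemas with participation constraints and the transformations of Boneva, Groz, Hidders, Murlak, and Staworko, whose rules combine acyclic conjunctive two-way regular path queries (acyclic C2RPQs) with node constructors. A transformation is *reversible* if it has a two-sided inverse, up to isomorphism, on finite conforming graphs. We show that two schemas admit a reversible transformation if and only if they have the same normal form, and that deciding this is complete for graph isomorphism. The answer stays the same when rules may use arbitrary queries preserved under homomorphisms, because the normal form can be recovered from the category of conforming graphs. We also show that every reversible transformation with acyclic C2RPQ bodies is, up to natural isomorphism, a composition of elementary refactorings of six kinds, one of which is *cycle reversing*. Testing whether such a transformation is reversible is in EXPTIME and is PSPACE-hard.

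## 1 Introduction

When the schema of a graph database changes, the data has to be migrated. Boneva et al. [3] model migrations as rule-based transformations. They show how to check that a transformation respects the new schema and that two transformations agree. Neither check tells us whether the new schema holds the same information as the old one.

**Example 1.1.** Schema $S_1$ describes employees, desks, and teams. Every employee has one morning desk, which is not shared. Every employee has one afternoon desk, and every desk is in use in the afternoon. Every employee is a member of one team, and teams may be empty.

Schema $S_2$ has no desks. Instead, every employee hands over to exactly one employee and takes over from exactly one. Every employee belongs to one *active team*. Active teams are nonempty, and each refers to a team of its own. A migration from $S_1$ to $S_2$ uses rules such as

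$$
\begin{aligned}
\mathit{handsOver}(f_E(x),f_E(y)) &\leftarrow (\mathit{morning}\cdot \mathit{afternoon}^-)(x,y),\\
\mathit{ActiveTeam}(f_A(t)) &\leftarrow \exists x.\ \mathit{member}(x,t).
\end{aligned}
$$

It discards all desks, yet it can be undone. In a finite graph the morning constraint gives at least as many desks as employees, and the afternoon constraint gives at most as many. Both assignments are therefore bijections, and we can rebuild one desk per employee. If $S_1$ allowed desks to stay unused in the afternoon, this argument would fail. Our results show that then *no* transformation to $S_2$ would be reversible. ∎

We study two problems. *Convertibility* asks whether two given schemas admit a reversible transformation. *Reversibility* asks whether a given transformation is reversible. Both quantify over an unknown transformation, which may follow paths of unbounded length and create nodes from tuples of any arity.

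Our contributions are as follows. Throughout, graphs are finite, rules have no negation, and inverses are two-sided up to isomorphism.

1. We give six kinds of refactorings and a normal form computable in polynomial time. Two schemas are convertible if and only if they are related by refactorings, if and only if their normal forms agree up to renaming. Convertibility is complete for graph isomorphism (GI-complete).
2. We show that the conforming graphs and their homomorphisms, viewed as an abstract category, determine the normal form. Hence cyclic queries, Datalog, or any other rule bodies preserved under homomorphisms make no further schemas convertible.
3. We decompose every reversible transformation with acyclic C2RPQ bodies into refactorings. In particular, it has an inverse with unary constructors and without stars or unions. We deduce that reversibility is in EXPTIME, and we show that it is PSPACE-hard.

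Section 2 reviews related work and Section 3 fixes notation. Section 4 introduces the refactorings and states the main theorems. Section 5 recovers a schema from its category of graphs, and Section 6 decomposes and tests transformations. Section 7 discusses limitations. Two technical lemmas are proved in the Appendix.

## 2 Related Work

The **information capacity** of schemas was formalized by Hull [10], who conjectured that relational schemas with keys are equivalent only when they differ by renaming and reordering. Albert, Ioannidis, and Ramakrishnan [1] proved this for mappings given by conjunctive queries. Theirs is the closest result to ours. Our setting adds participation constraints, recursion, and object creation, and it has nontrivial equivalences.

Hull and Yap [11] give a complete set of restructurings for hierarchical formats. Miller, Ioannidis, and Ramakrishnan [14] consider a richer graphical schema language, prove undecidability for abstract notions of equivalence, and give sound restructurings. Recently, Groz et al. [8] classified the generic information capacity of schemas with a single binary relation. Their mappings need not be monotone, so their results and ours are incomparable.

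**Schema evolution** tools work with catalogues of edit operations; see [5] for property graphs. Restructurings like ours are familiar in conceptual design, and cycle reversing is due to Cosmadakis, Kanellakis, and Vardi [4]. Our contribution is the completeness of the list. Fagin [6] studies inverses of schema mappings, under a semantics in which one source has many solutions.

The **categorical view** of database instances is developed by Spivak [17]. Recovering a theory from its forgetful functors is a classical idea, going back to Lawvere [13]. Our operations are a many-sorted form of Reiterman's implicit operations [16], and reading arrows off irreducible maps follows the construction of the quiver of an algebra [2]. The usual reconstruction arguments rely on free objects or on limits computed elementwise. Finiteness and at-least constraints deprive us of both, and Section 5 supplies a replacement.

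## 3 Preliminaries

**Graphs and schemas.** We follow [3]. Graphs are finite and directed, with labeled nodes and edges; parallel edges have different labels. A schema $S$ lists the allowed labels and constrains each *edge type* $(A,r,B)$, that is, the $r$-edges from $A$-nodes to $B$-nodes. The word *label* on its own means node label.

A type has two *ends*, each with a multiplicity among $\mathtt 0$, $\mathtt 1$, $\mathtt ?$ (at most one), $\mathtt +$ (at least one), and $\mathtt *$ (any number). A type has multiplicities $(m,n)$ if each $A$-node must have $m$ outgoing edges of this type and each $B$-node must have $n$ incoming ones. An end is *mandatory* if its multiplicity is $\mathtt 1$ or $\mathtt +$, *optional* if it is $\mathtt ?$ or $\mathtt *$, and *functional* if it is $\mathtt 1$ or $\mathtt ?$. We name four kinds of types:

| bijection | injection | surjection | relation |
|:-:|:-:|:-:|:-:|
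| $(\mathtt 1,\mathtt 1)$ | $(\mathtt 1,\mathtt ?)$ | $(\mathtt 1,\mathtt +)$ | $(\mathtt +,\mathtt +)$ |

A bijection from a label to itself is a *permutation*. A graph conforms to $S$ if each node has exactly one label, only allowed labels occur, and all multiplicities are respected. The conforming graphs and their homomorphisms form a category $L(S)$.

**Closed sets.** A set $X$ of nodes of $G\in L(S)$ is *closed* if, whenever it contains the endpoint of an edge at a functional end, it contains the other endpoint. The set of nodes on which two morphisms $G\to H$ of $L(S)$ agree is closed. Conversely, gluing any positive number of copies of $G$ along a closed set gives a graph in $L(S)$.

**Transformations.** A C2RPQ is an existentially quantified conjunction of atoms $\varphi(x,y)$, where $\varphi$ is a regular expression over node labels, edge labels, and inverse edge labels. It is *acyclic* if its atoms, apart from unary tests, form a forest without loops or parallel edges. A *transformation* is a finite set of rules

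$$A(f_A(\bar x))\leftarrow q(\bar x),\qquad r(f_A(\bar x),f_B(\bar y))\leftarrow q(\bar x,\bar y)$$

with acyclic C2RPQ bodies. Each transformation has one constructor $f_A$ per output label $A$. Constructors are injective with disjoint ranges, so we regard output nodes as terms. We say that $T$ is *from $S$ to $S'$* if it maps $L(S)$ into $L(S')$.

We use two variants. In a *monotone* transformation, bodies may be any queries preserved under homomorphisms. A *simple* transformation has unary constructors and at most one rule per label and per type, and its bodies are acyclic conjunctive queries that specify the label of each variable. Every monotone transformation is a functor: a homomorphism acts on the arguments of terms.

**Theorem 3.1** ([3, Theorem 5.1]). *Given a schema $S$, a union $P$ of C2RPQs, and a union $Q$ of acyclic C2RPQs, one can decide in EXPTIME whether $P(G)\subseteq Q(G)$ for all $G\in L(S)$.*

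## 4 Reversible Transformations

An *inverse* of a transformation $T$ from $S$ to $S'$ is a transformation $T'$ from $S'$ to $S$ such that

$$T'(T(G))\cong G\quad\text{and}\quad T(T'(H))\cong H\qquad\text{for all }G\in L(S),\ H\in L(S').$$

The isomorphisms need not be uniform in any way. We call $T$ *reversible* if it has an inverse, and we use the same terms for monotone transformations.

> **Convertibility.** Given $S$ and $S'$, is there a reversible transformation from $S$ to $S'$?
>
> **Reversibility.** Given $S$, $S'$, and $T$, is $T$ a reversible transformation from $S$ to $S'$?

A *refactoring* is one of the following steps or its converse. The last four apply to schemas in which every type has its own edge label.

- **Clean.** Delete every type with an end of multiplicity $\mathtt 0$. Then, exhaustively, delete the labels at mandatory ends of deleted types and the types incident with deleted labels.
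- **Rename.** Rename labels, or change the edge label or direction of types, keeping distinct labels and distinct types distinct.
- **Split.** Take an optional end at $A$. Add a label $A_0$ with an injection to $A$, move the end to $A_0$, and change $\mathtt ?$ to $\mathtt 1$ or $\mathtt *$ to $\mathtt +$. In a graph, $A_0$ holds a copy of each $A$-node that uses this end.
- **Reverse a cycle.** Write $A\preceq B$ if an injection or bijection leads from $A$ to $B$, or a surjection or bijection leads from $B$ to $A$. Turn all types on a $\preceq$-cycle into bijections.
- **Slide.** Take a bijection between $A$ and $B$, possibly with $A=B$, and an end at $A$ of another type. Move that end to $B$. In a graph, the endpoints move along the bijection.
- **Drop.** Delete a label whose only end belongs to a bijection with another label, together with that bijection.

Cleaning does not change the set of conforming graphs. Neither does cycle reversing, because all labels on the cycle have the same finite number of nodes. Each refactoring is carried out by a simple transformation, and its converse undoes it up to natural isomorphism. Simple transformations compose, up to natural isomorphism, by substituting bodies for atoms.

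A schema is *normal* if each type has its own edge label and is a permutation, an injection, a surjection, or a relation, and no injection or surjection lies on a $\preceq$-cycle. We compute a *normal form* of $S$ in polynomial time as follows.

1. Clean the schema and give each type its own edge label. Split all optional ends of the types that are not injections in either direction. Orient the types so that each is of one of the four named kinds.
2. Reverse all cycles.
3. Choose a rooted spanning forest of the bijections. Repeatedly take a leaf that is not a root, slide all its other ends to its parent, and drop it.

**Example 4.1.** In Example 1.1, splitting creates the active teams. Cycle reversing turns both desk types into bijections, and the last step leaves one permutation. Thus $S_2$ is a normal form of $S_1$. If desks may stay unused in the afternoon, the normal form has five labels instead of three. The two medical schemas of [3, Figure 1] have normal forms with seven and six labels. ∎

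We can now state the main results.

**Theorem 4.2.** *For schemas $S$ and $S'$ the following are equivalent.*

1. *There is a reversible transformation from $S$ to $S'$.*
2. *There is a monotone transformation from $S$ to $S'$ with a monotone inverse.*
3. *The categories $L(S)$ and $L(S')$ are equivalent.*
4. *The normal forms of $S$ and $S'$ agree up to renaming.*
5. *$S'$ can be obtained from $S$ by refactorings.*

*Convertibility is GI-complete.*

**Theorem 4.3.** *For a transformation $T$ from $S$ to $S'$ with acyclic C2RPQ bodies, the following are equivalent.*

1. *$T$ has a monotone inverse.*
2. *$T$ is an equivalence of categories $L(S)\to L(S')$.*
3. *$T$ is naturally isomorphic to a composition of refactorings.*
4. *$T$ has a simple inverse.*

*Reversibility is in EXPTIME, and it is PSPACE-hard already for a fixed schema $S=S'$.*

Both proofs begin by passing from graph-by-graph isomorphisms to categories.

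**Lemma 4.4.** *A monotone transformation from $S$ to $S'$ with a monotone inverse is an equivalence $L(S)\to L(S')$.*

*Proof.* Let $T'$ be the inverse of $T$ and let $\Psi=T'T$. The nodes of $\Psi(G)$ are terms of bounded size over the nodes of $G$. Suppose that $\Psi(g)=\Psi(h)$ for distinct $g,h\colon G\to H$. Then every node occurring in a term of $\Psi(G)$ lies in the closed set $X$ on which $g$ and $h$ agree.

Glue $n$ copies of $G$ along $X$ to obtain $G^{(n)}\in L(S)$. The folding map $G^{(n)}\to G$ sends nodes outside $X$ to nodes outside $X$, and terms of $\Psi(G^{(n)})$ to terms of $\Psi(G)$. So the terms of $\Psi(G^{(n)})$ use only nodes of $X$, and their number is bounded independently of $n$. This contradicts $\Psi(G^{(n)})\cong G^{(n)}$, because $X$ misses a node of $G$.

Thus $\Psi$ is faithful, and so is $T$. By symmetry $T'$ is faithful. Hence

$$|\mathrm{Hom}(G,H)|\le|\mathrm{Hom}(TG,TH)|\le|\mathrm{Hom}(\Psi G,\Psi H)|=|\mathrm{Hom}(G,H)|,$$

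and $T$ is full. It is essentially surjective because $T(T'(H))\cong H$. ∎

In Theorem 4.2, the implications (4)⇒(5)⇒(1)⇒(2) are now immediate, and (2)⇒(3) is Lemma 4.4. The implication (3)⇒(4) is Theorem 5.1 below. Condition (4) is an isomorphism test for edge-colored multigraphs in which relations are undirected, so it reduces to graph isomorphism. Conversely, an undirected graph becomes a normal schema if we read its vertices as labels and its edges as relations. Theorem 4.3 is proved in Section 6.

## 5 Recovering a Schema from Its Graphs

This section proves the following result.

**Theorem 5.1.** *If $N$ and $N'$ are normal schemas and $L(N)$ is equivalent to $L(N')$, then $N$ and $N'$ agree up to renaming.*

**Models.** Fix a normal schema $N$. Its *sorts* are its labels and its relations. Its *arrows* are its permutations, injections, and surjections, together with two *legs* from each relation to the labels at its ends. Legs count as surjections. Arrows other than permutations are *proper*.

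A graph $G\in L(N)$, which we call a *model*, consists of a finite set $U_a(G)$ for each sort $a$ and a function of the declared kind for each arrow. The only further condition is that the two legs of a relation are jointly injective. Homomorphisms are the families of maps that commute with arrows, so each $U_a$ is a functor to finite sets.

Products and sums are computed sort by sort, and the model $\mathbf 1$ with one element of each sort is terminal. A *submodel* is a subset that is closed under arrows and is itself a model. Homomorphic images and unions of submodels are submodels. Intersections need not be, since a surjection may lose its preimages.

A *walk* is a sequence of consecutive arrows, each traversed forwards or backwards; it defines a binary relation in each model. It is *reduced* if no step is immediately undone. Its *skeleton* is obtained by deleting the permutations. A *path* is a walk that traverses proper arrows only forwards; it defines a function. A *permutation path* is a path with empty skeleton. We compose functions from right to left.

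Let $u,v$ be elements of a model $G$.

- $u$ *generates* $v$ if $h(u)\in K$ implies $h(v)\in K$, for every $h\colon G\to H$ and every submodel $K$ of $H$.
- $u$ *determines* $v$ if any two homomorphisms $G\to H$ that agree on $u$ also agree on $v$.

Generation implies determination: take the diagonal submodel of $H\times H$. The next lemma, proved in Appendix A, supplies the models we need.

**Lemma 5.2.**

- (a) *In some model, no proper arrow is bijective.*
- (b) *If $X\subseteq G$ is closed under arrows, some model has $G$ and a model $K$ as submodels, with $G\cap K=X$. Hence $u$ generates $v$ if and only if $v=w(u)$ for a path $w$.*
- (c) *If no surjection ends in sort $c$, some model has an element of sort $c$ in which only permutation paths end.*
- (d) *For each reduced walk $\zeta$, some model has a pair $(u,v)$ related by $\zeta$ such that every path taking $u$ to $v$ has the skeleton of $\zeta$. If $\zeta$ has no permutations, the elements along it are distinct and fixed by all permutations.*
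- (e) *Let $E$ be a finite forest with vertices labeled by sorts and edges by arrows. Every match of a subtree of $E$ in $G$ extends to a match of $E$ in a model that has $G$ as a submodel.*
- (f) *Every finite action of the free group on the permutations at $a$ occurs as $U_a(G)$ for some $G$.*

**Operations.** An *operation* is a natural transformation $U_a\to U_b$. Every path is one. Enumerate the models up to isomorphism as $G_1,G_2,\dots$, and say that a sequence of operations *converges* if it is eventually constant on each $G_n$. By diagonalization, every sequence of operations has a convergent subsequence, and its limit is an operation.

A *unit* is a limit of permutation paths; the units at each sort form a group. An operation is *finite* if it can be written as

$$\sigma_m\alpha_m\cdots\sigma_1\alpha_1\sigma_0$$

with units $\sigma_t$ and proper arrows $\alpha_t$. The arrows $\alpha_t$ form its skeleton. Appendix B proves the following.

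**Lemma 5.3.**

- (a) *Every operation agrees with a path on each model, and is a limit of paths.*
- (b) *A finite operation has only one expression of the above form.*
- (c) *If $\tau''\tau'$ is finite, so are $\tau'$ and $\tau''$. In particular, the invertible operations are the units.*
- (d) *Suppose that $\tau''\tau'$ is a path $w$. Then $\tau''\sigma$ and $\sigma^{-1}\tau'$ are paths of length at most $|w|$ for some unit $\sigma$. If one of $\tau',\tau''$ is a path $w'$, the other is a path of length at most $|w|+|w'|$.*

**What an equivalence preserves.** Call a homomorphism *surjective* or *injective* if it is so on every sort. These notions differ from epimorphisms and monomorphisms, but they too have categorical descriptions.

**Lemma 5.4.** *A homomorphism $s\colon G\to H$ is surjective if and only if the square it induces,*

$$
\begin{array}{ccc}
G\times G&\longrightarrow&G\times H\\
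\downarrow&&\downarrow\\
H\times G&\longrightarrow&H\times H,
\end{array}
$$

*is a pushout. A homomorphism $m$ is injective if and only if, whenever $m=m's$ with $s$ surjective, $s$ is an isomorphism.*

*Proof.* Let $s$ be surjective, and let $\varphi,\psi$ be homomorphisms with $\varphi(sx,y)=\psi(x,sy)$. This common value depends only on $(sx,sy)$, so it defines the unique required homomorphism on $H\times H$.

Conversely, if the square is a pushout, the identity of $H\times H$ factors through the submodel $(s(G)\times H)\cup(H\times s(G))$. This submodel then contains every pair $(y,y)$, so $s$ is surjective. For the second claim, factor $m$ through its image. ∎

Now fix an equivalence $\Phi\colon L(N)\to L(N')$. For a sort $b$ of $N'$, let $V_b(G)$ be the set of elements of sort $b$ in $\Phi(G)$. Each model thus has *$U$-elements* and *$V$-elements*, and homomorphisms act on both.

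By Lemma 5.4, $\Phi$ preserves surjective and injective homomorphisms, as well as products and sums. So it preserves submodels and images, and also unions, which are images of sums. All these constructions are therefore computed elementwise for both kinds of elements. Generation and determination make sense across the two kinds, and every statement about $U$ and $V$ also holds with their roles exchanged.

**Lemma 5.5.** *Every $V$-element $x$ of a model $G$ is generated by a $U$-element.*

*Proof.* Otherwise, for each $U$-element $u$ choose $h_u\colon G\to H_u$ and a submodel $K_u$ that contains $h_u(u)$ but not $h_u(x)$. Combine these maps into $h\colon G\to\prod_u H_u$. Let $W_u$ be the submodel of the product in which the factor $H_u$ is replaced by $K_u$. Since $h(u)\in W_u$ for all $u$, the map $h$ factors through $\bigcup_u W_u$. So $h(x)\in W_u$ for some $u$, which gives $h_u(x)\in K_u$, a contradiction. ∎

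**Lemma 5.6.** *For every node $u$ of $G$ there is a $V$-element $x$ such that $u$ and $x$ determine each other.*

*Proof.* For $g,h\colon G\to H$, let $X_U(g,h)$ and $X_V(g,h)$ be the sets of nodes of $G$ and of $\Phi(G)$ on which $g$ and $h$ agree. These range over exactly the closed sets, as we see by gluing two copies along a closed set. Agreement on an edge amounts to agreement on its endpoints.

Let $\nabla\colon G+G\to G$ be the folding map. The map $\langle\nabla,[g,h]\rangle\colon G+G\to G\times H$ identifies the two copies of an element exactly when $g$ and $h$ agree on it, and identifies nothing else. Hence $X_U(g,h)\subseteq X_U(g',h')$ if and only if the projection

$$\operatorname{im}\langle\nabla,[g,h],[g',h']\rangle\longrightarrow\operatorname{im}\langle\nabla,[g,h]\rangle$$

is an isomorphism. The same criterion applies to $X_V$. So $X_U(g,h)\mapsto X_V(g,h)$ is an isomorphism between the two lattices of closed sets.

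Unions of closed sets are closed, so the join-irreducible closed sets are the closures of single nodes. The closure of $u$ therefore corresponds to the closure of some $x$. Then $g(u)=h(u)$ if and only if $g(x)=h(x)$. ∎

The next lemma passes from elements to whole sorts.

**Lemma 5.7.** *Every $U_a$ is naturally isomorphic to some $V_b$, and conversely.*

*Proof.* Call one of these functors *matched* if it is isomorphic to a functor of the other family. Say that $F'$ is *larger* than $F$ if $|F(G)|\le|F'(G)|$ for all $G$, with strict inequality for some $G$. Suppose that some functor is unmatched, and choose one such that all larger functors are matched. By symmetry, let it be $U_c$. A natural injection $U_c\to V_e$ cannot be bijective on all models, so:

> (∗) If $U_c$ injects naturally into $V_e$, then $V_e$ is larger than $U_c$, and $V_e\cong U_d$ for some $d\neq c$.

We obtain such injections as follows. Let $(P_n,u_n)$ be the product of all pointed models $(G_j,v)$ with $j\le n$ and $v\in U_c(G_j)$. Suppose that, for all large $n$, the element $u_n$ and some $V$-element $x_n$ of $P_n$ determine each other. Fix a sort $e$ that $x_n$ has infinitely often. For these $n$, the rule $h(u_n)\mapsto h(x_n)$ defines injections $U_c(G_j)\to V_e(G_j)$ for $j\le n$, which commute with all homomorphisms among these models. Diagonalization gives a natural injection $U_c\to V_e$.

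*Case 1: no surjection ends in $c$.* This includes the case where $c$ is a relation. For large $n$, a projection sends $u_n$ to the element from Lemma 5.2(c), so only permutation paths end in $u_n$. By Lemma 5.5, used in both directions, $u_n$ is generated by a $V$-element $x_n$, which is generated by a $U$-element $v_n$. By Lemma 5.2(b), $u_n=w(v_n)$ for a path $w$, and $w$ must be a permutation path. Thus $u_n$ generates $v_n$, and hence $x_n$.

So $u_n$ and $x_n$ determine each other, and we get a natural injection $U_c\to V_e$. By (∗), for some large $n$ the element $x_n$ corresponds to a $U$-element of a sort $d\ne c$ that generates $u_n$. Then a path containing a proper arrow ends in $u_n$, a contradiction.

*Case 2: $c$ is a label and no injection starts in $c$.* Lemma 5.6 provides the elements $x_n$. By (∗) we obtain an injective operation $U_c\to U_d$ with $d\neq c$. On the model from Lemma 5.2(a), it agrees with a path. The first proper arrow of this path is a surjection, so the path is not injective on this model, a contradiction.

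*Case 3: there are a surjection $p\colon a\to c$ and an injection $i\colon c\to b$.* By Lemma 5.2(a), $U_a$ and $U_b$ are larger than $U_c$, so they are matched. Hence $ip$ is also an operation of $N'$, and so a limit of paths of $N'$. As $ip$ is not injective, almost all of these paths contain a surjection. Cut each at its last surjection and pass to a subsequence. This gives

$$ip=j\,q\,\tau,$$

where $q\colon V_{e'}\to V_e$ is a surjection of $N'$ and $j$ is an injective operation.

The image of $i$ equals that of $ip$, so it lies in the image of $j$. Thus $j^{-1}i$ is a natural injection $U_c\to V_e$. By (∗), $V_e\cong U_d$ with $d\ne c$, and the still larger $V_{e'}$ is matched too. We may therefore read $\tau$, $q$, and $j$ as operations of $N$.

By Lemma 5.3(b,c), they are finite, and their skeletons concatenate to "$p$, then $i$". The skeleton of $j$ is not the whole of this, because $j$ is injective. It is not $i$ alone, because $d\ne c$. So it is empty. Since $q$ is not invertible, its skeleton is nonempty and ends with $i$. Then $q$ is not surjective, a contradiction. ∎

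Theorem 5.1 follows from the next, more precise statement.

**Proposition 5.8.** *Lemma 5.7 defines a bijection between the sorts of $N$ and $N'$ that matches relations with relations. Identify matched functors by any natural isomorphisms. Then:*

1. *The proper arrows of $N'$ correspond bijectively to those of $N$, preserving their kind. The partner of $\alpha$ equals $\sigma\alpha\sigma'$ for some units $\sigma,\sigma'$.*
2. *At each sort, $N'$ has as many permutations as $N$, and they generate a dense subgroup of the units.*

*Proof.* By Lemma 5.3(c), distinct sorts of one schema have nonisomorphic functors, so the matching is a bijection. After the identification, $N$ and $N'$ have the same operations, the same limits, and the same units.

Call an operation *irreducible* if it is neither invertible nor a composition of two noninvertible operations. By Lemma 5.3(b,c), each $\sigma\alpha\sigma'$ is irreducible and determines $\alpha$. Conversely, an irreducible operation is a limit of paths containing proper arrows. Cutting these at the first proper arrow writes it as $\tau\alpha\sigma'$, and $\tau$ must then be a unit. So the proper arrows of either schema correspond to the irreducible operations modulo units on both sides. Whether such an operation is injective or surjective gives the kind of the arrow. This proves (1).

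The permutations of either schema generate a dense subgroup of the units, by definition. If there are $k$ of them at sort $a$, then by Lemma 5.2(f) the units act on some model as $(\mathbb Z/2)^k$. So no fewer than $k$ units generate a dense subgroup. This proves (2).

Finally, the partner of a relation has two outgoing surjections that are jointly injective, and no other arrows. It cannot be a label, since we could then duplicate its element in $\mathbf 1$ and violate joint injectivity. ∎

## 6 Decomposing and Testing Transformations

Proposition 5.8 does not yet give Theorem 4.3. Take the schema with one label and one permutation $s$. Each invertible profinite integer $\nu$ yields an equivalence that replaces $s$ by $s^\nu$, and these give uncountably many nonisomorphic functors. We use acyclicity to show that transformations involve only paths.

Assume that $S$ and $S'$ have been cleaned. Let $R$ and $R'$ be the migrations to their normal forms $N$ and $N'$, and view each $G\in L(S)$ as the model $R(G)$. The nodes of each label of $S$ are then in natural bijection with a sort. So are the edges of each type, because after splitting they form either a relation or the graph of a function. Under these bijections, the two maps from an edge to its endpoints are paths of length at most two.

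**Lemma 6.1.** *Let $Q$ be a union of acyclic C2RPQs such that the functor $G\mapsto Q(G)$ on $L(S)$ is naturally isomorphic to $U_a$. Then there are paths $w_1,\dots,w_k$, of length polynomial in $|Q|+|S|$, such that $u\mapsto(w_1(u),\dots,w_k(u))$ is a bijection $U_a(G)\to Q(G)$ for every $G$.*

*Proof.* The set $Q(\mathbf 1)$ has a single tuple, so each coordinate of $Q$ has a fixed label. The coordinates of the isomorphism are therefore operations $\tau_1,\dots,\tau_k$. We have $k\geq1$, because $|U_a(G)|$ is unbounded.

Take a match of a disjunct of $Q$ in $\mathbf 1$ with shortest witnessing paths. Expand each atom into its witnessing path, and replace each edge by the walk given by its two endpoint maps. As the disjunct is acyclic, the result is a forest $E$ of polynomial size. It has vertices $x_1,\dots,x_k$ such that every match $h$ of $E$ in a model satisfies $h(\bar x)\in Q$. Thus there is a unique element $\xi_h$ with $h(x_j)=\tau_j(\xi_h)$ for all $j$. By uniqueness, $\xi_{gh}=g(\xi_h)$ for every homomorphism $g$.

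Let $h\colon E\to P$ be the product of all matches in $G_1,\dots,G_n$, and let $X$ be the closure of $h(E)$ under arrows. By Lemma 5.2(b), $X=P\cap K$ for a submodel $K$ of a larger model. Since $h$ is a match in both $P$ and $K$, we get $\xi_h\in X$. So $\xi_h=w(h(z))$ for a path $w$ and a vertex $z$. By projection, the same equation holds for all matches in $G_1,\dots,G_n$. Passing to a limit, we find a vertex $z$ and an operation $\theta$ such that

$$h(x_j)=\tau_j\theta(h(z))\qquad\text{for all matches }h\text{ and all }j.$$

The vertices $z$ and $x_j$ lie in one component of $E$, as otherwise we could match them in different halves of $\mathbf 1+\mathbf 1$. Let $\zeta$ be the walk from $z$ to $x_j$. By Lemma 5.2(e), in every model each pair $(u,v)$ related by $\zeta$ satisfies $v=\tau_j\theta(u)$. This property survives cancelling a step against its inverse, because Lemma 5.2(e) lets us restore the detour in a larger model. So we may assume that $\zeta$ is reduced.

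Take the pair $(u,v)$ from Lemma 5.2(d). By Lemma 5.3(a), some path takes $u$ to $v$. Hence $\zeta$ traverses no proper arrow backwards, so it is a path, and $\tau_j\theta=\zeta$.

Apply Lemma 5.3(d) to $\tau_1\theta$ to obtain a unit $\sigma$ for which $\sigma^{-1}\theta$ is a short path. Applying it again to $(\tau_j\sigma)(\sigma^{-1}\theta)$ shows that every $w_j=\tau_j\sigma$ is a path of polynomial length. ∎

We need two classical facts about the free group $F_k$ of rank $k$.

- Every finitely generated subgroup of $F_k$ is an intersection of subgroups of finite index (Hall [9]).
- Every generating $k$-tuple of $F_k$ arises from the standard basis by repeatedly swapping two entries, inverting one, or multiplying one by another (Nielsen [15]).

Suppose that $N'$ is a renaming of $N$. A *substitution* is a functor $L(N)\to L(N')$ of the following form. It keeps the set of elements of each sort. It replaces each proper arrow $\alpha$ by $g\alpha g'$, for permutation paths $g,g'$. It replaces the $k$ permutations at each sort by $k$ permutation paths that generate $F_k$. Every substitution is a composition of refactorings: first slide ends to obtain each $g\alpha g'$, then perform Nielsen's steps, which are renamings and slides.

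**Proposition 6.2.** *If a transformation $T$ with acyclic C2RPQ bodies is an equivalence $L(S)\to L(S')$, then $T$ is naturally isomorphic to $R'^{-1}\lambda R$ for a substitution $\lambda$ of polynomial size.*

*Proof.* For a label $A$ of $S'$, let $Q_A$ be the union of the bodies of its node rules. For a type $t$ of $S'$, let $Q_t$ be the union of the bodies of its edge rules. These queries list the $A$-nodes and the $t$-edges of $T(G)$. Each is naturally isomorphic to a sort of $N'$, and so to a sort of $N$ by Lemma 5.7. Lemma 6.1 gives tuples of paths $\bar w^A$ and $\bar w^t$, by which we identify these sets with sorts of $N$.

If $t$ starts at $A$, its source map satisfies $w^A_1\circ\mathrm{src}=w^t_1$. By Lemma 5.3(d), $\mathrm{src}$ is a path of polynomial length. The same holds for the target map.

Now follow the normalization of $S'$. We maintain that all label sets and edge sets are identified with sorts of $N$, and that all endpoint maps are paths. Renaming, cycle reversing, and dropping clearly preserve this.

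A split factors an endpoint map through its image, which is the new label. By Lemma 5.7 this label is isomorphic to a sort of $N$. By Lemma 5.3(d) we can choose the isomorphism so that both factors are paths no longer than the original one.

A slide composes an endpoint map with one endpoint map of a bijection and the inverse of the other. These two are invertible paths, hence permutation paths, so the result is a path. Since we contract leaves first, the ends of forest edges are never slid. All lengths therefore remain polynomial.

In the end, every arrow of $N'$ is a path of $N$ of polynomial length. By Proposition 5.8 and Lemma 5.3(b), each proper arrow has the form $g\alpha g'$ with permutation paths $g,g'$. At a sort with $k$ permutations, the permutations of $N'$ are $k$ words generating a subgroup $W\le F_k$ that is dense in the units.

If $W\neq F_k$, Hall's theorem puts $W$ inside a proper subgroup of finite index. The action on its cosets has a point that is fixed by $W$ but not by $F_k$. By Lemma 5.2(f), this contradicts density. Hence $W=F_k$, and we have a substitution. ∎

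*Proof of Theorem 4.3.* Lemma 4.4 gives (1)⇒(2), and Proposition 6.2 gives (2)⇒(3). Composing the converse refactorings gives (3)⇒(4), and (4)⇒(1) is trivial.

*Upper bound.* We enumerate certificates within the polynomial size bound given by the proofs above. A certificate has two parts.

The first part is a substitution $\lambda$. Whether a tuple generates $F_k$ can be checked in polynomial time by Stallings folding [18]. In the graph $R'^{-1}\lambda R(G)$, each label $A$ is represented by a label of $N$, and each type $t$ by a walk $\zeta_t$.

The second part gives, for each $A$, a tuple $\bar w^A$ of paths from the representing label to specified labels of $S$. Write $\bar w^A(u,\bar x)$ for the conjunction of the equations $w^A_j(u)=x_j$. We test the following over $L(S)$.

1. Each $\bar w^A$ is injective, that is, $\exists\bar x.\ \bar w^A(u,\bar x)\wedge\bar w^A(v,\bar x)$ is contained in $u=v$.
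2. Each $Q_A(\bar x)$ is equivalent to $\exists u.\ \bar w^A(u,\bar x)$.
3. For each type $t$ from $A$ to $B$, the query $Q_t(\bar x,\bar y)$ is equivalent to $\exists u,v.\ \zeta_t(u,v)\wedge\bar w^A(u,\bar x)\wedge\bar w^B(v,\bar y)$.
4. The bodies of all other rules of $T$ are unsatisfiable.

Walks between labels of $N$ translate into acyclic conjunctive queries over $S$ of polynomial size. Every test is thus a containment with an acyclic right-hand side, and Theorem 3.1 decides it in exponential time.

If all tests succeed, $T$ is naturally isomorphic to $R'^{-1}\lambda R$. It is therefore from $S$ to $S'$ and reversible. Conversely, if $T$ is reversible, the proof of Proposition 6.2 supplies a certificate. We only have to compose each $\bar w^A$ with the permutation path that identifies $A$ with its root in the spanning forest.

*Lower bound.* We reduce from nonemptiness of the intersection of regular expressions $L_1,\dots,L_n$ over $\{r,s\}$, which is PSPACE-complete [12, 7]. Let $S$ have labels $A,C$ and types $(A,r,A)$, $(A,s,A)$, $(C,i,A)$, all with multiplicities $(\mathtt 1,\mathtt *)$. Let $T$ copy its input, except that the node rule for $C$ has the acyclic body

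$$C(x)\wedge\exists z,\bar y.\ \big(i\cdot(r+s)^*\big)(x,z)\wedge\bigwedge_j\,(i\cdot L_j)(y_j,z).$$

If the expressions share a word, this body holds at every $C$-node: follow that word and take all $y_j=x$. Then $T$ is a copy and is reversible.

Otherwise, take the product of complete deterministic automata for the $L_j$, with one $C$-node pointing to the initial state. A witness $z$ would be a reachable state that is accepting in every coordinate, so the body fails. The output then has an unlabeled node and does not conform to $S$. ∎

## 7 Discussion

**Summary.** For schemas with participation constraints, six kinds of refactorings account for all reversible migrations with acyclic C2RPQ bodies. They also account for all pairs of schemas that are convertible by monotone rules. In [3], cycle reversing is a tool for deciding containment. Here it is the only refactoring that depends on graphs being finite.

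**Complexity.** Our bounds for reversibility, PSPACE-hardness and membership in EXPTIME, do not match. In every containment test of the algorithm one side is a conjunctive query, so the full strength of Theorem 3.1 may not be needed.

**Extending queries.** Theorem 4.2 fails with negation. The schema consisting of one injection $A_0\to A$ can then be converted into two unrelated labels, holding $A_0$ and its complement. The proof of Theorem 4.3 uses acyclicity, and we leave open whether the theorem extends to cyclic C2RPQs.

**One-sided inverses.** A migration can also be lossless without reaching every graph of the target schema. Our arguments use both directions of the inverse, and they do not decide when such a migration exists.

## A Proofs for Models

Let $<$ be the transitive closure of the relation that puts $a$ below $b$ when an injection leads from $a$ to $b$ or a surjection leads from $b$ to $a$. Since $N$ is normal, this is a strict order on sorts.

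A *partial model* $P$ has a finite set for each sort and a partial function for each arrow. Injections and permutations must be injective where defined, and the legs of each relation must be total and jointly injective. A *block* of $P$ is a connected component of the graph formed by the defined values of permutations.

**Lemma A.1.** *Every partial model $P$ extends to a model with the following properties.*

1. *No injection maps a new element into $P$, and every new element of a relation has a new endpoint.*
2. *Permutations preserve the blocks of $P$.*
3. *Some set $Z$ of new elements is closed under arrows and contains $\alpha(u)$ whenever $u\in P$ and $\alpha$ is a proper arrow that was undefined at $u$.*
4. *Apart from one copy of $\mathbf 1$, each new element has a sort above the sort of an element of $P$.*

*Proof.* Add a disjoint copy of $\mathbf 1$, called the *sink*. Extend each permutation to a bijection of each block of its sort.

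Visit the sorts in an order extending $<$. At sort $a$, treat each element $u$, old or new, as follows. For every injection undefined at $u$, create a new element as its value. For every surjection into $a$ whose image misses $u$, create a new preimage. The created elements have sorts above $a$, so the process ends. Finally, send all undefined values of surjections to the sink, and let permutations fix the created elements.

A created element of a relation has exactly one endpoint outside the sink, and that endpoint was missing from the image of the corresponding leg. So legs remain jointly injective, and the result is a model. Let $Z$ consist of the sink and the elements created as values of injections. Properties (1)–(4) hold by construction. ∎

*Proof of Lemma 5.2.*

(a) Consider a proper arrow between sorts $a<b$. If $b$ is a label, complete a single element of sort $b$. By (4), the result has one element of sort $a$ and at least two of sort $b$. If $b$ is a relation, make it complete in $\mathbf 1+\mathbf 1$. Take the sum of these models over all proper arrows.

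(b) Complete $X$ to a model $K$, using new elements outside $G$. By (1), injections stay injective and legs stay jointly injective in $G\cup K$, so this union is a model. If $v$ is not the value of a path at $u$, apply this to the set $X$ of all such values to see that $u$ does not generate $v$. The converse is clear.

(c) Complete a single element of sort $c$, with two fresh endpoints if $c$ is a relation. By (2), permutations fix it. By (1) and the assumption on $c$, it has no preimage under a proper arrow.

(d) Take distinct elements $u=u_0,\dots,u_m=v$ joined according to $\zeta$, and give relation elements their missing endpoints as fresh elements. Since $\zeta$ is reduced, this is a partial model $P$. Complete it. A path from $u$ to $v$ cannot enter $Z$, so by (2) and (3) it stays in $P$. It moves between blocks only along proper arrows defined in $P$, and only forwards. These arrows form an oriented tree on the blocks, so the path has the skeleton of $\zeta$. If $\zeta$ has no permutations, all blocks are singletons, which gives the last claim.

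(e) Extend the match one edge at a time. This can fail only when we need a preimage under an injection and none exists. In that case, add one and complete. Match the other components of $E$ in a disjoint copy of $\mathbf 1$.

(f) Take one copy of $\mathbf 1$ for each point of the action, and redefine the permutations at $a$ according to the action. ∎

## B Proofs for Operations

*Proof of Lemma 5.3.*

(a) Let $\tau\colon U_a\to U_b$ be an operation and $G$ a model. In the power $G^{U_a(G)}$, take the element $u$ whose coordinate at $v$ is $v$. By naturality, $u$ generates $\tau(u)$. So $\tau(u)=w(u)$ for a path $w$, by Lemma 5.2(b). Projecting shows that $\tau=w$ on $G$. The paths obtained for $G_1+\dots+G_n$ converge to $\tau$.

(b) For a skeleton $s$ consisting of $\alpha_1,\dots,\alpha_m$, let $D_s$ be the model from Lemma 5.2(d), with elements $u_0,\dots,u_m$ along $s$. A path or a finite operation takes $u_0$ to $u_m$ exactly when its skeleton is $s$. So a finite operation determines its skeleton.

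To recover the unit $\sigma_t$, which acts on some sort $a$, fix any model $H$. Let $G$ be the sum of copies of $D_s$ indexed by $U_a(H)$. Redefine the permutations on the copies of $u_t$ so that they act on the indices as they do in $H$. The result is still a model. On $G+H$, each unit agrees with a permutation path. The operation therefore sends copy $z$ of $u_0$ to copy $\sigma_t(z)$ of $u_m$. This determines $\sigma_t$ on $H$.

(c) Let $\tau''\tau'$ be finite with skeleton $s$, and take paths $w'_n$ and $w''_n$ converging to $\tau'$ and $\tau''$. Evaluating on $D_s$ shows that $w''_nw'_n$ has skeleton $s$ for large $n$. Pass to a subsequence in which $s$ is always divided between $w'_n$ and $w''_n$ in the same way, and in which each of the boundedly many permutation segments converges. The limits express $\tau'$ and $\tau''$ as finite operations. Applying this to $\tau^{-1}\tau=\mathrm{id}$ shows that an invertible $\tau$ has empty skeleton.

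(d) Write $w=g_m\alpha_m\cdots\alpha_1g_0$ with permutation paths $g_t$. By (b) and (c), there are an index $t$ and a unit $\sigma$ such that

$$\tau'=\sigma\,\alpha_tg_{t-1}\cdots\alpha_1g_0,\qquad \tau''=g_m\alpha_m\cdots\alpha_{t+1}g_t\,\sigma^{-1},$$

where $\tau'=\sigma$ if $t=0$. This proves the first claim. If $\tau'$ is a path, then by (b) $\sigma$ is its last permutation segment. If $\tau''$ is a path, then $g_t\sigma^{-1}$ is its first permutation segment. In either case the other factor is a path within the stated bound. ∎
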